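\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bull}{\mbox{$\;\;\;$\vrule height .9ex width .8ex depth -.1ex}}
\newenvironment{proof}{\par\smallbreak\noindent{\bf Proof.~}}
{\unskip\nobreak\hfill \bull \par\medbreak}
\newenvironment{proofof}[1]{\par\smallbreak\noindent{\bf Proof of~#1.~}}
{\unskip\nobreak\hfill \bull \par\medbreak}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof that 3-colorability requires\\ linearly many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Atserias, Dawar, and Verbitsky proved that $\Omega(n)$ variables are needed
to tell 3-colorable from non-3-colorable $n$-vertex graphs in first-order logic.
In particular, the dynamic width of the 3-colorability problem is linear.
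We give a short, self-contained proof of their theorem.
It yields the bound $(n-2)/448$ for every $n\ge450$,
also in the presence of counting quantifiers.

The proof rests on an observation about the Cai-F\"urer-Immerman graphs
over a cubic graph with a perfect matching. After joining the two vertices
of each edge pair and adding just two new vertices, one of the two graphs
is 3-colorable and the other is not. The parity gadgets need no modification,
and a suitable cubic graph is supplied by a single union bound.
\end{abstract}

\section{Introduction}

\paragraph{The width of a non-3-colorable graph.}

The $k$-consistency algorithm tries to refute the 3-colorability of a graph $H$
by propagating constraints among sets of at most $k$ vertices.
If $H$ is not 3-colorable, the least $k$ for which this succeeds is denoted by $W(H)$.
By Kolaitis and Vardi \cite{KolaitisV95}, it is also the least number of variables in an
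existential-positive sentence that holds in $H$ and fails in $K_3$;
we use this as the definition.
Following Atserias, Dawar, and Verbitsky \cite{AtseriasDV13}, we write $W(n)$ for the largest
value of $W(H)$ on $n$-vertex graphs and call this function the
\emph{dynamic width} of 3-colorability.

\paragraph{The linear lower bound.}

Let $W^*(G,H)$ be the least number of variables in an arbitrary first-order sentence
that holds in exactly one of $G$ and $H$. Let $W^*(n)$ be its maximum over all pairs of
$n$-vertex graphs in which $G$ is 3-colorable and $H$ is not.
The main theorem of \cite{AtseriasDV13} is that $W^*(n)=\Omega(n)$,
and it implies $W(n)=\Omega(n)$. We prove it in the following form.

\begin{theorem}\label{thm:main}
For all integers $k\ge1$ and $n\ge448k+2$ there are $n$-vertex graphs $G$ and $H$,
each with $O(k)$ edges, such that $G$ is 3-colorable, $H$ is not, and
$G$ and $H$ satisfy the same first-order sentences with at most $k$ variables,
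even if counting quantifiers are allowed. Consequently, for all $n\ge450$,
$$
W(n)\ge W^*(n)>\frac{n-2}{448}.
$$
\end{theorem}

Since the graphs are sparse, they can also serve as the input to the reduction by which
the bound $\Omega(\sqrt n)$ for planar graphs is derived in~\cite{AtseriasDV13}.

\paragraph{Earlier proofs.}

The proof in \cite{AtseriasDV13} invokes a construction of Dawar \cite{Dawar98},
which extends that of Cai, F\"urer, and Immerman \cite{CaiFI92} and takes as input
a uniquely 3-colorable graph of bounded degree without small separators.
Three further results are used to produce this input: Pinsker's expansion bound
\cite{Pinsker73}, the theorem of Shi and Wormald on the chromatic number of random
6-regular graphs \cite{ShiW07}, and the Greenwell-Lov\'asz theorem on colorings of
products~\cite{GreenwellL74}.

Another route is to prove a linear lower bound for systems of linear equations modulo~2
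and to transfer it by a logical interpretation of linear size; for this method see
\cite{AtseriasBD09,DawarW16,AtseriasD18}. It also handles counting quantifiers.
Besides the lower bound for equations, it needs a gadget reduction to 3-colorability
(for instance, through 3-SAT), a check that the reduction is definable,
and a lemma on how interpretations affect the number of variables.

\paragraph{The present proof.}

We observe that the Cai-F\"urer-Immerman (CFI) gadget is already a 3-coloring gadget.
It consists of three pairs of vertices and four middle vertices, each of which has
one neighbor in every pair. Suppose that one pair must be colored green and blue, and
the other two green and red. Then all middle vertices can be colored exactly when
the positions of the three green vertices satisfy a parity equation
(Lemma \ref{lem:color}). The palettes can be imposed on all gadgets at once by two extra
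vertices, provided that the blue pairs lie over a perfect matching of the base graph.

As a result, the base graph needs no coloring properties, and there is no reduction to
carry out. What remains is the usual CFI argument (Lemmas \ref{lem:move} and \ref{lem:indist}) and
the existence of cubic graphs with a perfect matching and no small separators
(Lemma \ref{lem:base}). We prove both in full, so the proof relies on no outside theorem.

\paragraph{Related work and sources.}

Lemma \ref{lem:color} is the step that we have not found in the literature.
The parity contradiction in it is Tseitin's \cite{Tseitin68}, and restricting palettes by
adjacency to vertices of fixed color is a standard device.
The gadget, and the idea of keeping the twist in the largest component,
are due to Cai, F\"urer, and Immerman \cite{CaiFI92}.
Dawar \cite{Dawar98} brought them to bear on 3-colorability.
Our base graph consists of two cycles joined by a random matching.
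Chew, de~Colnet, Slivovsky, and Szeider \cite{ChewCSS24} studied the same graph with paths
in place of cycles, and deduced its linear treewidth from contiguity and eigenvalue
theorems for random regular graphs. We use a direct count in the tradition of \cite{Pinsker73}.

Linear width bounds for coloring can also be obtained from sparse random graphs; see
\cite{BeameCMM05,ConnerydRNPR25} for resolution and \cite{AtseriasD21} for the consistency
algorithm. Those results concern refutations for a single graph. They do not provide
the indistinguishable pair needed to bound $W^*(n)$.

\section{Finite-variable logic and separators}\label{s:prelim}

Graphs are finite and simple. Formulas are built from adjacency and equality by
Boolean connectives and the \emph{counting quantifiers} $\exists^{\ge t}x$, read as
``there are at least $t$ vertices $x$''. Ordinary first-order logic is the case $t=1$.
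We write $C^k$ for the set of formulas whose variables, free or bound, are among
$x_1,\ldots,x_k$.

An \emph{existential-positive} sentence uses only $\wedge$, $\vee$, and $\exists$,
and so it is preserved by homomorphisms. If such a sentence fails in $K_3$, then it fails in
every 3-colorable graph $G$. Thus $W^*(G,H)\le W(H)$ whenever $G$ is 3-colorable and $H$ is not,
which gives
\begin{equation}\label{eq:star}
W^*(n)\le W(n).
\end{equation}

A set $X$ of vertices of a graph $B$ is a \emph{separator} if no component of $B-X$ has
more than $|V(B)|/2$ vertices. If $X$ is not a separator, there is exactly one such large
component, and we denote its vertex set by $L(X)$. A superset of a separator is a separator.
If $X\subseteq X'$ and $X'$ is not a separator, then $L(X')\subseteq L(X)$.

\section{Relationship between 3-colorability and parity}\label{s:color}

Let $B$ be a cubic graph with a perfect matching $M$. For $v\in V(B)$, let $E(v)$ be the set of
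the three edges at $v$. A string $s\in\{0,1\}^{E(v)}$ is \emph{odd} or \emph{even}
according to its number of ones. The graph $G$ consists of the following.
\begin{itemize}
\item
Two adjacent vertices $r$ and $b$.
\item
For each edge $e$ of $B$, a \emph{pair} of adjacent vertices $(e,0)$ and $(e,1)$.
Both are joined to $r$ if $e\in M$, and both are joined to $b$ if $e\notin M$.
\item
For each vertex $v$ of $B$ and each odd $s\in\{0,1\}^{E(v)}$, a \emph{middle vertex} $(v,s)$,
joined to $(e,s_e)$ for the three edges $e\in E(v)$.
\item
Any fixed number of isolated vertices, used for padding.
\end{itemize}
For $u\in V(B)$, the graph $G_u$ is defined in the same way, except that at the one vertex $u$
we take the even strings in place of the odd ones.
If $B$ has $N$ vertices, then each of these graphs has $7N+2$ vertices apart from the padding,
and $O(N)$ edges.

\begin{lemma}\label{lem:color}
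The graph $G$ is 3-colorable, and none of the graphs $G_u$ is.
\end{lemma}

\begin{proof}
We may assume that $r$ is red and $b$ is blue. The pair over $e$ must then be colored
green and blue if $e\in M$, and green and red if $e\notin M$.
So the proper colorings of the pairs correspond to the vectors $y\in\{0,1\}^{E(B)}$,
where $(e,y_e)$ is the green vertex over $e$.
The middle vertices are pairwise non-adjacent. Hence the coloring $y$ extends to the whole graph
if and only if no middle vertex sees all three colors.

The neighbor $(e,s_e)$ of $(v,s)$ is green if $s_e=y_e$. Otherwise it is blue for $e\in M$
and red for $e\notin M$. Therefore:
\begin{quote}
$(v,s)$ sees all three colors if and only if $s$ differs from $y$ on the matching edge at $v$
and on exactly one of the other two edges at $v$.
\end{quote}

In $G$, take $y=0$. An odd string cannot differ from $0$ in exactly two places,
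so this coloring extends.

In $G_u$, consider any $y$. Some $(v,y|_{E(v)})$ is a middle vertex of $G_u$.
Indeed, otherwise $y|_{E(v)}$ would be odd for $v=u$ and even for all other $v$, whereas
$\sum_v\sum_{e\in E(v)}y_e=2\sum_e y_e$ is even.
In this string, flip the bits of the matching edge and of one other edge.
The parity does not change, so we obtain another middle vertex of $G_u$,
and it sees all three colors.
\end{proof}

\section{Relationship between the number of variables and separators}\label{s:indist}

Give each vertex $a$ of $G$ and of the graphs $G_u$ a \emph{home} $h(a)\in V(B)$.
The home of $(v,s)$ is $v$. The home of both $(e,0)$ and $(e,1)$ is one end of $e$,
chosen once and for all. The remaining vertices all have the same, arbitrarily fixed, home.
Note that $G$ and $G_v$ become the same graph when the vertices with home $v$ are deleted.

\begin{lemma}\label{lem:move}
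If $w$ and $v$ lie in the same component of $B-X$, then there is an isomorphism from $G_w$ to $G_v$
that preserves homes and fixes every vertex whose home is in $X$.
\end{lemma}

\begin{proof}
By composing along a path, we may assume that $e=wv$ is an edge of $B-X$.
Exchange $(e,0)$ with $(e,1)$, flip the bit $s_e$ in all middle vertices $(w,s)$ and $(v,s)$,
and fix everything else. This turns the even strings at $w$ into the odd ones and the odd strings
at $v$ into the even ones, so it is a bijection from $V(G_w)$ to $V(G_v)$.
It respects each of the adjacency rules. It preserves homes, and it moves only vertices
with home $w$ or $v$.
\end{proof}

\begin{lemma}\label{lem:indist}
Let $k\ge1$. If $B$ has no separator with at most $k$ vertices, then for some $u$ the graphs $G$ and $G_u$
satisfy the same sentences of $C^k$.
\end{lemma}

\begin{proof}
We show by induction on $\Phi\in C^k$ that, for all vertices $a_1,\ldots,a_k$ of $G$ and all
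$v\in L(\{h(a_1),\ldots,h(a_k)\})$,
\begin{equation}\label{eq:ind}
G\models\Phi(a_1,\ldots,a_k)\iff G_v\models\Phi(a_1,\ldots,a_k).
\end{equation}
The lemma follows by fixing one such tuple and one such $v$.

No $a_i$ has home $v$, so $a_1,\ldots,a_k$ are also vertices of $G_v$ and induce the same subgraph there.
This settles atomic formulas, and Boolean connectives are immediate.

Now let $\Phi=\exists^{\ge t}x_1\Psi$; the other variables are treated alike.
Put $X=\{h(a_2),\ldots,h(a_k)\}$, and call a vertex $a$ of a graph a \emph{witness} if
$\Psi(a,a_2,\ldots,a_k)$ holds in that graph.
It suffices to show, for each $z\in V(B)$, that $G$ and $G_v$ have equally many witnesses with home $z$.

Since $|X\cup\{z\}|\le k$, we can choose $w\in L(X\cup\{z\})$.
As $w\ne z$, the graphs $G$ and $G_w$ have the same vertices with home $z$.
By the induction hypothesis, the same ones among these are witnesses.
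Moreover, $w$ and $v$ both lie in $L(X)$. So Lemma \ref{lem:move} gives an isomorphism from $G_w$ to $G_v$
that fixes $a_2,\ldots,a_k$ and preserves homes. It maps the witnesses with home $z$ in $G_w$
bijectively onto those in $G_v$. This proves~(\ref{eq:ind}).
\end{proof}

\section{A linear lower bound for $W^*(n)$}\label{s:lower}

It remains to choose the base graph.

\begin{lemma}\label{lem:base}
For every $k\ge1$ there is a cubic graph on $64k$ vertices that has a perfect matching and
no separator with at most $k$ vertices.
\end{lemma}

\begin{proof}
Let $m=32k$, and let $C$ be the cycle on $\Z_m$ with edges $\{i,i+1\}$.
Let $\F$ be the family of all sets $S\subseteq\Z_m$ with $m/4\le|S|\le m/2$
that are unions of components of $C-Y$ for some $k$-element set $Y$.
Since $C-Y$ has at most $k$ components,
$$
|\F|\le2^k\binom mk\le\Bigl(\frac{2\mathrm{e}m}{k}\Bigr)^k=(64\,\mathrm{e})^k<2^{8k}.
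$$
For given $S,T\in\F$, a uniformly random permutation of $\Z_m$ maps $T$ onto $S$ with probability at most
$$
\binom m{|S|}^{-1}\le\binom m{m/4}^{-1}\le4^{-m/4}=2^{-16k}.
$$
There are fewer than $2^{16k}$ pairs $(S,T)$. Hence some permutation $\pi$ maps no member of $\F$
onto a member of $\F$.

Let $B$ have the vertices $p_i$ and $q_i$ and the edges
$$
p_ip_{i+1},\qquad q_{\pi(i)}q_{\pi(i+1)},\qquad p_iq_i\qquad(i\in\Z_m).
$$
This graph is cubic, and the edges $p_iq_i$ form a perfect matching.
For $I\subseteq\Z_m$, write $\widehat I=\{p_i,q_i: i\in I\}$.

Suppose that $B$ has a separator with at most $k$ vertices. Enlarge it to a separator
$\widehat Y$ with $|Y|=k$. The components of $B-\widehat Y$ have the form $\widehat I$, where the sets $I$
partition $\Z_m\setminus Y$ and have size at most $m/2$.
Some union $S$ of these sets satisfies $m/4\le|S|\le m/2$: take a single set of size at least $m/4$
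if there is one, and otherwise add sets until the total first reaches $m/4$.
No edge of $B-\widehat Y$ leaves $\widehat S$.
The cycle on the vertices $p_i$ thus shows that $S$ is a union of components of $C-Y$, and the cycle on the vertices $q_i$ shows
that $\pi^{-1}(S)$ is a union of components of $C-\pi^{-1}(Y)$.
So both $\pi^{-1}(S)$ and $S$ belong to $\F$, contrary to the choice of $\pi$.
\end{proof}

\begin{proofof}{Theorem \ref{thm:main}}
Take $B$ from Lemma \ref{lem:base} and form the graphs of Section \ref{s:color}.
They have $O(k)$ edges and $7\cdot64k+2=448k+2$ vertices, which we pad to $n$.
Let $H=G_u$, with $u$ given by Lemma \ref{lem:indist}. Then $G$ and $H$ satisfy the same sentences
of $C^k$. By Lemma \ref{lem:color}, $G$ is 3-colorable and $H$ is not.

For $n\ge450$, choose $k=\lfloor(n-2)/448\rfloor$. Together with (\ref{eq:star}), this gives
$W(n)\ge W^*(n)\ge k+1>(n-2)/448$.
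\end{proofof}

\begin{thebibliography}{10}

\bibitem{AtseriasBD09}
A.~Atserias, A.~A. Bulatov, and A.~Dawar.
\newblock Affine systems of equations and counting infinitary logic.
\newblock {\em Theor. Comput. Sci.}, 410(18):1666--1683, 2009.

\bibitem{AtseriasD21}
A.~Atserias and V.~Dalmau.
\newblock Promise constraint satisfaction and width.
\newblock arXiv:2107.05886, 2021.

\bibitem{AtseriasD18}
A.~Atserias and A.~Dawar.
\newblock Definable inapproximability: New challenges for {D}uplicator.
\newblock arXiv:1806.11307, 2018.

\bibitem{AtseriasDV13}
A.~Atserias, A.~Dawar, and O.~Verbitsky.
\newblock On the dynamic width of the 3-colorability problem.
\newblock arXiv:1312.5937, 2013.

\bibitem{BeameCMM05}
P.~Beame, J.~Culberson, D.~Mitchell, and C.~Moore.
\newblock The resolution complexity of random graph $k$-colorability.
\newblock {\em Discrete Applied Mathematics}, 153:25--47, 2005.

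\bibitem{CaiFI92}
J.-Y. Cai, M.~F{\"u}rer, and N.~Immerman.
\newblock An optimal lower bound on the number of variables for graph identification.
\newblock {\em Combinatorica}, 12(4):389--410, 1992.

\bibitem{ChewCSS24}
L.~Chew, A.~de~Colnet, F.~Slivovsky, and S.~Szeider.
\newblock Hardness of random reordered encodings of parity for resolution and {CDCL}.
\newblock arXiv:2402.00542, 2024.

\bibitem{ConnerydRNPR25}
J.~Conneryd, S.~F. de~Rezende, J.~Nordstr{\"o}m, S.~Pang, and K.~Risse.
\newblock Graph colouring is hard on average for polynomial calculus and {N}ullstellensatz.
\newblock arXiv:2503.17022, 2025.

\bibitem{Dawar98}
A.~Dawar.
\newblock A restricted second order logic for finite structures.
\newblock {\em Inf. Comput.}, 143(2):154--174, 1998.

\bibitem{DawarW16}
A.~Dawar and P.~Wang.
\newblock Lasserre lower bounds and definability of semidefinite programming.
\newblock arXiv:1602.05409, 2016.

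\bibitem{GreenwellL74}
D.~Greenwell and L.~Lov\'asz.
\newblock Applications of product colouring.
\newblock {\em Acta Math. Acad. Sci. Hung.}, 25:335--340, 1974.

\bibitem{KolaitisV95}
P.~G. Kolaitis and M.~Y. Vardi.
\newblock On the expressive power of {D}atalog: Tools and a case study.
\newblock {\em J. Comput. Syst. Sci.}, 51(1):110--134, 1995.

\bibitem{Pinsker73}
M.~S. Pinsker.
\newblock On the complexity of a concentrator.
\newblock In {\em 7th International Teletraffic Conference}, pages 318/1--318/4, 1973.

\bibitem{ShiW07}
L.~Shi and N.~C. Wormald.
\newblock Colouring random regular graphs.
\newblock {\em Combinatorics, Probability {\&} Computing}, 16(3):459--494, 2007.

\bibitem{Tseitin68}
G.~S. Tseitin.
\newblock On the complexity of derivation in propositional calculus.
\newblock In {\em Studies in Constructive Mathematics and Mathematical Logic, Part II},
pages 115--125, 1968.

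\end{thebibliography}

\end{document}
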